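\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\def\xx{{\boldsymbol{x}}}
\def\yy{{\boldsymbol{y}}}
\def\zz{{\boldsymbol{z}}}
\def\vv{{\boldsymbol{v}}}
\def\uu{{\boldsymbol{u}}}
\def\rr{{\boldsymbol{r}}}
\def\ee{{\boldsymbol{e}}}
\def\AA{{\boldsymbol{A}}}
\def\DD{{\boldsymbol{D}}}
\def\XX{{\boldsymbol{X}}}
\def\II{{\boldsymbol{I}}}
\def\LL{{\boldsymbol{\Lambda}}}
\def\zero{{\boldsymbol{0}}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{Compressive Shift Retrieval by Back-Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ohlsson, Eldar, Yang and Sastry proved that, under three conditions, the
cyclic shift between two signals can be found by correlating their
compressed measurements. We give a proof of their theorem that consists of
writing one residual in two ways. It needs no lemmas, no auxiliary
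optimization problem and no Fourier analysis. It also makes no use of one
of the three conditions, that the sensing matrix has orthogonal rows of
equal length, so this condition can be deleted. The guarantees for Fourier
measurements follow in a few more lines, and in the noisy case another
hypothesis turns out to be redundant.
\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{stimating} the displacement between two copies of a signal
is the basic step in echo ranging, source localization and image
registration. When both copies are fully known, the displacement is read
off from the peak of their cross-correlation.

In \emph{compressive shift retrieval} (CSR), introduced by Ohlsson, Eldar,
Yang and Sastry \cite{OEYS}, each copy is seen only through a sensing
matrix $\AA$ with few rows. Their central result,
\cite[Theorem~1]{OEYS}, gives three conditions under which a compressed
correlation still peaks at the true shift and nowhere else. It implies that
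a single Fourier coefficient of each signal can be enough. The question
behind this paper is: \emph{How much of that result is already contained in
the uncompressed case?}

Nearly all of it is. Multiply both measurement vectors by $\AA^*$, that is,
back-project them. The compressed correlation is, by its definition, the
ordinary cross-correlation of the two back-projections. If $\AA^*\AA$
commutes with shifts, the back-projections are related by the same shift as
the signals. It only remains to see that back-projection loses nothing, and
this holds because $\AA^*\AA$ and $\AA$ have the same null space.

Our contribution is the resulting proof. It gives the whole of
\cite[Theorem~1]{OEYS} from two of its three conditions. We also derive the
Fourier and noisy guarantees of \cite{OEYS}, so that every recovery result
of that paper is covered.

\subsection{Prior Work}

The proof in \cite{OEYS} is elementary but indirect. Its Lemma~8 encodes
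the shift as a binary vector with one nonzero entry, and shows by
contradiction that a compressed least-squares program over such vectors has
the same solution as the uncompressed program. Its Lemma~9 converts the
compressed program into the correlation test in two stages. It first shows
that all shifts of the signal have measurements of equal energy. It then
inserts a multiple of $\AA\AA^*$, assumed equal to the identity, in order
to eliminate the unknown signal. Our proof dispenses with the programs and
with both stages of the conversion.

Two of our ingredients do appear in \cite[Section~II]{OEYS}, as motivation:
the classical expansion of a squared distance into a correlation, and the
observation that the true shift aligns the back-projections. The residual
we use is mentioned there too, but the proof is carried out with a
different one. What we add is that this residual, together with the
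standard null space identity, proves the entire theorem.

The closest later work is by Rusu \cite{Rusu}, who rederives the Fourier
form of the test by diagonalizing circulant matrices and vectorizing with
Kronecker products. That derivation keeps all three conditions and is
specific to partial Fourier matrices. Clausen and Kurth \cite{CK} combine
the Fourier shift theorem with B\'ezout's identity to compute the shift,
and we claim no novelty for the arithmetic in Section~\ref{sec:fourier}.
Valsesia and Magli \cite{VM} treat partial circulant sensing matrices by a
different test. We know of no earlier proof that avoids the condition on
$\AA\AA^*$. No result of these papers is used in our proofs.

\subsection{Notation and Assumptions}

Vectors and matrices are set in bold, $^*$ is the conjugate transpose,
$\langle\uu,\vv\rangle=\uu^*\vv$, $\|\cdot\|$ is the Euclidean norm and
$j^2=-1$. The cyclic shift $\DD$ on $\mathbb{C}^n$ is given by
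$(\DD\xx)_t=x_{t-1}$. It is unitary. Signal indices and shifts are read
modulo $n$.

The signals are $\xx\in\mathbb{C}^n$ and $\yy=\DD^l\xx$, where $l$ is the
\emph{true shift}. The data are
\begin{equation*}
\vv=\AA\xx,\qquad \zz=\AA\yy,\qquad \AA\in\mathbb{C}^{m\times n}.
\end{equation*}
We write $\XX$ for the $n\times n$ matrix whose column $s$ is $\DD^s\xx$,
and put $\bar\DD^s=\AA\DD^s\AA^*$. Results and equations of \cite{OEYS} are
numbered as in its arXiv version.

\subsection{Organization}

Section~\ref{sec:free} states the main theorem for a general sensing
matrix. Section~\ref{sec:fourier} specializes it to Fourier measurements,
Section~\ref{sec:noisy} adds noise, and Section~\ref{sec:con} sums up. The
proofs are in the two appendices.

\section{Noise-Free Shift Retrieval}\label{sec:free}

Two tests are proposed in \cite{OEYS}. The first selects the shifts $s$
that maximize the compressed correlation
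\begin{equation}\label{eq:score}
c(s)=\Re\langle\zz,\bar\DD^s\vv\rangle
    =\Re\langle\AA^*\zz,\DD^s\AA^*\vv\rangle .
\end{equation}
The second accepts the shifts $s$ for which
\begin{equation}\label{eq:test}
\AA^*\zz=\DD^s\AA^*\vv .
\end{equation}
Theorem~1 of \cite{OEYS} asserts that both tests recover $l$ when
\begin{itemize}
\item[1)] $\AA^*\AA$ commutes with every $\DD^s$,
\item[2)] $\alpha\AA\AA^*=\II$ for some real $\alpha$, and
\item[3)] the columns of $\AA\XX$ are distinct.
\end{itemize}
We prove the following stronger statement.

\begin{thm}[\bf Shift Recovery by Back-Projection]\label{thm:main}
Assume condition 1). For each shift $s$, the following are equivalent:
\begin{itemize}
\item[(a)] $s$ maximizes \eqref{eq:score};
\item[(b)] $s$ satisfies \eqref{eq:test};
\item[(c)] $\AA\DD^s\xx=\AA\DD^l\xx$.
\end{itemize}
In particular, under conditions 1) and 3), both tests return the true shift
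and no other.
\end{thm}

Since the theorem identifies all the maximizers, it also yields the a
posteriori check of \cite[Corollary~2]{OEYS}, now without condition 2), and
shows that condition 3) is necessary.

\begin{cor}[\bf Checking an Estimate]\label{cor:check}
Assume condition 1), and let $\hat s$ maximize \eqref{eq:score}. If column
$\hat s$ of $\AA\XX$ equals no other column, then $\hat s=l$. If some two
columns of $\AA\XX$ are equal, then \eqref{eq:score} has more than one
maximizer.
\end{cor}

Condition 1) cannot simply be deleted either. Take $n=3$,
$\AA=[\,1\;0\;0\,]$ and $\xx=(1,2,3)^T$. Conditions 2) and 3) hold, but
$c(0)>0=c(1)=c(2)$ whatever the true shift is.

\section{Shift Retrieval using Fourier Measurements}\label{sec:fourier}

A \emph{partial Fourier matrix} has entries
$A_{i,t}=n^{-1/2}e^{-2\pi jk_it/n}$, $t=0,\dots,n-1$, where
$k_1,\dots,k_m\in\{0,\dots,n-1\}$ are distinct. Its rows are orthonormal.
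Since $(\AA\DD^s)_{i,t}=A_{i,t+s}$, we have the Fourier shift theorem
\begin{equation}\label{eq:shift}
\AA\DD^s=\LL^s\AA,\qquad
\LL=\operatorname{diag}\big(e^{-2\pi jk_i/n}\big)_{i=1}^m .
\end{equation}
Hence $\bar\DD^s=\LL^s$, and \eqref{eq:score} becomes\footnote{The
conjugate on $z_i$ is missing from equation (8) of the arXiv version of
\cite{OEYS}. It is present in the restatement in \cite{Rusu}.}
\begin{equation}\label{eq:fourier}
c(s)=\Re\sum_{i=1}^m \overline{z_i}\,v_i\,e^{-2\pi jk_is/n}.
\end{equation}

\begin{cor}[\bf Shift Recovery from Fourier Measurements]\label{cor:fourier}
Let $\AA$ be a partial Fourier matrix, and let $g$ be the greatest common
divisor of $n$ and all $k_i$ with $v_i\neq0$. Then $s$ maximizes
\eqref{eq:fourier} if and only if $s\equiv l \pmod{n/g}$. Thus the true
shift is the only maximizer exactly when $g=1$.
\end{cor}

The hypothesis of \cite[Corollary~4]{OEYS} is that, for some $p$ with
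$v_p\neq0$, none of $k_p/n,\dots,(n-1)k_p/n$ is an integer. This says that
$\gcd(k_p,n)=1$, so it implies $g=1$. In particular, one nonzero
coefficient at frequency $1$ determines the shift.

A small example shows that Theorem~\ref{thm:main} reaches cases where the
earlier argument breaks down. Take $n=4$ and $(k_1,k_2)=(1,2)$, and double
the second row of $\AA$. Then \eqref{eq:shift} still holds, and hence so
does condition 1), as in the proof of Corollary~\ref{cor:fourier}. However,
$\AA\AA^*=\operatorname{diag}(1,4)$. For $\xx=(2,0,0,0)^T$ and $l=0$,
\begin{align*}
c(s)&=\cos(\pi s/2)+16(-1)^s,\\
\Re\langle\zz,\AA\DD^s\xx\rangle&=\cos(\pi s/2)+4(-1)^s .
\end{align*}
The proof of \cite[Lemma~9]{OEYS} rests on these two functions being
proportional. Here they are not, yet $c$ has its only maximum at $s=0$, as
Theorem~\ref{thm:main} predicts.

\section{Noisy Shift Retrieval}\label{sec:noisy}

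Let $\AA$ be a partial Fourier matrix, and suppose that we observe
$\tilde\zz=\zz+\ee_z$ and $\tilde\vv=\vv+\ee_v$. Write $\tilde c(s)$ for
\eqref{eq:fourier} computed from $\tilde\zz$ and $\tilde\vv$. Following
\cite{OEYS}, choose $\tilde\xx$ with $\AA\tilde\xx=\tilde\vv$, let
$\tilde\XX$ have columns $\DD^s\tilde\xx$, and set
\begin{equation*}
\Delta=\|\ee_z\|+\|\ee_v\|
+\sqrt{\|\tilde\zz\|^2+\|\tilde\vv\|^2-2\max_s\tilde c(s)} .
\end{equation*}

\begin{thm}[\bf Exact Recovery in Noise]\label{thm:noisy}
Let $\hat s$ maximize $\tilde c$. If column $\hat s$ of $\AA\tilde\XX$ is
at distance greater than $\Delta$ from every other column, then $\hat s$ is
the only maximizer of the noise-free correlation $c$, and $\hat s=l$.
\end{thm}

This contains the three noisy results of \cite{OEYS}. Theorem~5 there
requires all pairs of columns to be more than $\Delta$ apart, and concludes
only that the noise leaves the estimate unchanged. Corollaries~6 and~7
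there conclude that $\hat s=l$, but require in addition that the distances
exceed $2\|\ee_v\|$. That extra requirement is therefore redundant.

\section{Conclusion}\label{sec:con}

The CSR test is classical cross-correlation applied to back-projected
measurements. Seen this way, its correctness follows from two identities
for one residual, and the rows of the sensing matrix need be neither
orthogonal nor of equal length. The Fourier guarantee then reduces to a
divisibility check, and the noisy guarantees to the triangle inequality.

\appendices

\section{Proofs: Noise-Free Shift Retrieval}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Let $\rr_s=\AA^*\zz-\DD^s\AA^*\vv$. Then
\begin{align}
\|\rr_s\|^2&=\|\AA^*\zz\|^2+\|\AA^*\vv\|^2-2c(s),\label{eq:one}\\
\rr_s&=\AA^*\AA(\DD^l\xx-\DD^s\xx),\label{eq:two}
\end{align}
the first because $\DD^s$ is unitary and the second by condition 1). By
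\eqref{eq:one}, maximizing $c(s)$ means minimizing $\|\rr_s\|$, and by
\eqref{eq:two} the minimum is $\|\rr_l\|=0$. So (a) is equivalent to
$\rr_s=\zero$, which is (b). Since $\uu^*\AA^*\AA\uu=\|\AA\uu\|^2$, we have
$\AA^*\AA\uu=\zero$ if and only if $\AA\uu=\zero$. So by \eqref{eq:two},
(b) is equivalent to (c). Under condition 3), (c) holds only for $s=l$.
\end{proof}

The two corollaries are now read off from the theorem.

\begin{proof}[\bf Proof of Corollary \ref{cor:check}]
By (c), columns $\hat s$ and $l$ of $\AA\XX$ are equal, which gives the
first claim. If columns $a\neq b$ are equal, then
$\AA^*\AA(\DD^a\xx-\DD^b\xx)=\zero$. Multiplying by $\DD^{l-a}$ and using
condition 1) and \eqref{eq:two} gives $\rr_{l+b-a}=\zero$. So $l+b-a$ is a
maximizer different from $l$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:fourier}]
As $\LL$ is unitary, \eqref{eq:shift} gives
$(\DD^s)^*\AA^*\AA\DD^s=\AA^*\AA$, which is condition 1). By
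\eqref{eq:shift} again, (c) reads $\LL^s\vv=\LL^l\vv$. This says that $n$
divides $k_i(s-l)$ whenever $v_i\neq0$. Since $n$ also divides $n(s-l)$, it
is equivalent to $n$ dividing $g(s-l)$.
\end{proof}

\section{Proofs: Noisy Shift Retrieval}

\begin{proof}[\bf Proof of Theorem \ref{thm:noisy}]
By \eqref{eq:shift}, column $s$ of $\AA\tilde\XX$ is $\LL^s\tilde\vv$. As
$\LL$ is unitary,
\begin{equation*}
\|\tilde\zz-\LL^s\tilde\vv\|^2
=\|\tilde\zz\|^2+\|\tilde\vv\|^2-2\tilde c(s),
\end{equation*}
so the square root in $\Delta$ equals
$\|\tilde\zz-\LL^{\hat s}\tilde\vv\|$. Let $t$ be any maximizer of $c$.
Condition 1) was verified in the preceding proof, so
Theorem~\ref{thm:main} gives $\zz=\AA\DD^t\xx=\LL^t\vv$. Hence
$\tilde\zz-\LL^t\tilde\vv=\ee_z-\LL^t\ee_v$, and
\begin{equation*}
\|\LL^{\hat s}\tilde\vv-\LL^t\tilde\vv\|
\le\|\LL^{\hat s}\tilde\vv-\tilde\zz\|+\|\ee_z\|+\|\ee_v\|=\Delta .
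\end{equation*}
The hypothesis forces $t=\hat s$. Since $l$ is a maximizer of $c$ by
Theorem~\ref{thm:main}, we also get $\hat s=l$.
\end{proof}

\end{document}
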